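# The Rigidity of Delta Learning: A Better Teacher Guarantees a Better Direction Only on Mean-Elliptical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta learning trains a student to prefer the labels of a weak teacher over those of a weaker one. Its theoretical justification, proved for linear classifiers on Gaussian inputs, is that the update points toward the ground truth whenever the preferred teacher is the more accurate. Under mild regularity, we determine all input distributions with this property: they are those that are elliptical in a first-moment sense. For every other distribution the property fails at **almost every** ground truth, and a finite pool of correctly ranked, better-than-chance teachers can drive any student to 100% error. The failure is quantitative. The largest misleading accuracy gap determines the distance from Gaussian geometry up to a factor of order $\log d$, and this factor is sharp. In dimension at least three, no update rule works on more distributions than rescaling the inputs does. On the positive side, for all symmetric log-concave inputs it suffices that the preferred teacher wins more than a $1-1/e$ fraction of the disagreements.

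## 1 Introduction

Knowing which of two models is better is often much cheaper than obtaining good labels. Geng et al. (2025) turn this into a training method: label one model's outputs as chosen, label a weaker model's as rejected, and preference tune. They explain its success in logistic regression with Gaussian inputs. There, an accuracy gap of any size makes the expected update, or *delta*, positively aligned with the true parameters.

This step is more surprising than it looks. Accuracy counts a teacher's mistakes, whereas the gradient weights each mistake by its distance from the true boundary. For Gaussians, both quantities are functions of one angle, so they rank teachers identically. We ask: **for which input distributions does a more accurate teacher always give a correctly aligned delta?**

One might expect symmetry, independence or log-concavity to be enough. We show that **the principle essentially characterizes elliptical geometry**. If it holds for a set of ground truths of positive measure, then accuracies and deltas are exactly those of some Gaussian (Theorem 4.1). Wherever it fails, pooling correctly ranked teacher pairs can steer the student in any direction (Corollary 4.2).

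We then study how large the failures are (Theorem 5.1), whether another update rule avoids them (Theorem 5.2), and what stronger assumption on the teachers rules them out (Proposition 5.3).

## 2 A Warm-up on the Square

**Setup.** Let $x$ be uniform on $[-1,1]^2$. For $|b|,|b'|\le1$, the classifiers with weights $(1,b)$ and $(1,b')$ disagree with probability $|b-b'|/4$, and

$$\mathbb E[\operatorname{sgn}(x_1+bx_2)\,x]=\big((3-b^2)/6,\ b/3\big).$$

Swapping coordinates gives the formulas for $(b,1)$. Take the ground truth $\theta^*=(2,1)$.

| Teacher | Weights $\theta$ | Accuracy | $\mathbb E[\operatorname{sgn}\langle\theta,x\rangle\,x]$ |
|---|---|---|---|
| Chosen | $(1,-1)$ | 62.5% | $(1/3,\,-1/3)$ |
| Rejected | $(-1/5,\,1)$ | 57.5% | $(-1/15,\,37/75)$ |

**Results.** The delta is half the difference of the last column, namely $(1/5,-31/75)$. Its inner product with $\theta^*$ is $-1/75$. Both teachers beat chance and the chosen one leads by five points, yet the update points away from the truth.

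## 3 The Alignment Principle

**Preliminaries.** Inputs are drawn from a distribution $\mu$ on $\mathbb R^d$, $d\ge2$. We assume throughout that $\mu$ is *regular*:

- $\mathbb E\|x\|<\infty$;
- hyperplanes through the origin have probability zero;
- linearly independent weight vectors give classifiers that disagree with positive probability.

Any density with a finite mean that is positive near the origin qualifies. For nonzero $u,v$, define

$$D(u,v)=\Pr[\operatorname{sgn}\langle u,x\rangle\ne\operatorname{sgn}\langle v,x\rangle],\qquad h(u)=\mathbb E|\langle u,x\rangle|,$$

$$\chi(v)=\mathbb E[\operatorname{sgn}\langle v,x\rangle\,x],\qquad \rho(u,v)=\frac{\langle u,\chi(v)\rangle}{h(u)}\in[-1,1].$$

Thus $D(u,v)$ is the error of $v$ when the ground truth, or *target*, is $u$. The letters $c,C$ denote positive absolute constants.

**Student and teachers.** Teachers $\theta_c,\theta_r$ give labels $y_c=\mathbb 1\{\langle\theta_c,x\rangle\ge0\}$ and $y_r=\mathbb 1\{\langle\theta_r,x\rangle\ge0\}$. The student is $p_\theta(1\mid x)=\sigma(\langle\theta,x\rangle)$, initialized at $\theta_0$. The naive preference loss of Geng et al. (2025) and the DPO loss (Rafailov et al., 2023) reduce to

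$$\mathcal L_{\rm pref}=-(y_c-y_r)\langle\theta,x\rangle,\qquad \mathcal L_{\rm DPO}=-\log\sigma\big(\beta(y_c-y_r)\langle\theta-\theta_0,x\rangle\big).$$

The expected negative gradient of $\mathcal L_{\rm pref}$ is

$$\Delta(\theta_c,\theta_r)=\mathbb E[(y_c-y_r)x]=\tfrac12\big(\chi(\theta_c)-\chi(\theta_r)\big).$$

That of $\mathcal L_{\rm DPO}$ at $\theta_0$ is $\beta\Delta/2$.

**Safe targets.** A pair $(v,w)$ of chosen and rejected teachers is **misleading** for a target $u$ if

$$D(u,v)<D(u,w)\qquad\text{and}\qquad\langle u,\Delta(v,w)\rangle\le0.$$

The target is **safe** if it has no misleading pair. Let $\varepsilon(u)$ be the supremum of $D(u,w)-D(u,v)$ over its misleading pairs, with $\varepsilon(u)=0$ if there are none. Put $\varepsilon(\mu)=\sup_u\varepsilon(u)$.

The alignment $\langle\theta^*,\Delta\rangle$ supplies the signal term in Condition C1 of Geng et al. (2025). For unit $\theta_0,\theta^*$ with cosine $\alpha_0$, moving along $\Delta$ changes the cosine at rate $(1-\alpha_0^2)\langle\theta^*,\Delta\rangle$, plus a term linear in the student's error $\theta_0-\alpha_0\theta^*$. The latter averages to zero when that error is symmetrically distributed.

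## 4 Alignment Forces Ellipticity

Let $\tilde x$ be $x$ times an independent fair sign. We call $\mu$ **mean-elliptical** if some invertible matrix $A$ satisfies:

- **(E1)** the direction $\omega=A\tilde x/\|A\tilde x\|$ is uniform on the sphere;
- **(E2)** $\mathbb E[\,\|A\tilde x\|\mid\omega\,]$ is constant.

Every regular centered elliptical distribution is mean-elliptical.

**Theorem 4.1 (Zero–one law for delta learning).** *If $\mu$ is mean-elliptical, every target is safe. Otherwise the safe unit targets form a closed set of measure zero, and every other target $\theta^*$ has teachers with*

$$D(\theta^*,\theta_c)<D(\theta^*,\theta_r)<\tfrac12,\qquad\langle\theta^*,\Delta(\theta_c,\theta_r)\rangle<0.$$

Call a pair *admissible* if it satisfies the two inequalities on the left. A *pool* is a finite list of teacher pairs. To train on it, we draw a pair for each example, independently of $x$, with fixed probabilities $\lambda$.

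**Corollary 4.2 (Correctly ranked teachers can teach anything).** *Every unsafe target $\theta^*$ has a pool of admissible pairs with the following properties, for every unit vector $z$.*

1. *For some $\lambda$, constant-step SGD on $\mathcal L_{\rm pref}$ satisfies $\theta_t/\|\theta_t\|\to z$ almost surely, from every $\theta_0$.*
2. *For some $\lambda$ and $s>0$, the unique minimizer of the expected DPO loss is $\theta_0+sz/\beta$, for every $\theta_0$ and $\beta>0$.*

*For $z=-\theta^*/\|\theta^*\|$, the student's error tends to $1$ as $t\to\infty$ or $\beta\to0$, respectively. At a safe target, neither conclusion is possible for this $z$.*

**Remark 4.1.** Mix the standard Gaussian with any positive amount of the uniform distribution on $[-1,1]^d$. If the mixture were mean-elliptical, symmetry would make its $h$, and hence the cube's $h$, a multiple of $\|\cdot\|_2$. But the cube has $h(e_1)=1/2$ and $h(e_1+e_2)=2/3$. So arbitrarily small contamination makes almost every target unsafe.

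**Proof sketch of Theorem 4.1.** Restrict to a plane, and reparametrize its directions so that the input direction is uniform. Error then becomes arc length. At a safe target, teachers at equal distances on either side must have equal alignment. This makes the margin-weighted input distribution symmetric about the target, which imposes one trigonometric equation for each Fourier harmonic. Infinitely many safe targets force every harmonic but the first to vanish, and the remaining harmonic describes an ellipse. A positive-measure set of safe targets supplies enough such planes to determine the geometry of $\mathbb R^d$. Appendix B gives all proofs in full.

## 5 Analysis

### 5.1 How large can a misleading gap be?

Theorem 4.1 leaves open whether only near-ties can mislead. Define the *apparent error*

$$R(u,v)=\tfrac1\pi\arccos\rho(u,v).$$

The delta is positively aligned exactly when the chosen teacher has the smaller apparent error. For $\mathcal N(0,\Sigma)$, both $D$ and $R$ equal $\angle_\Sigma/\pi$, where $\angle_\Sigma$ is the angle for the inner product $u^\top\Sigma v$. We therefore measure the distance from Gaussian geometry by

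$$\operatorname{dist}(\mu)=\inf_{\Sigma\succ0}\ \sup_{u,v}\ \max\big\{|D-\angle_\Sigma/\pi|,\ |R-\angle_\Sigma/\pi|\big\}.$$

**Theorem 5.1 (Sharp stability).** *Every regular $\mu$ satisfies*

$$\tfrac12\varepsilon(\mu)\le\sup_{u,v}|R(u,v)-D(u,v)|\le C\varepsilon(\mu),\tag{1}$$

$$\tfrac14\varepsilon(\mu)\le\operatorname{dist}(\mu)\le C\varepsilon(\mu)\log d.\tag{2}$$

*The logarithm is necessary. If $d\ge3$, $0<t\le c$, and the coordinates of $x$ are i.i.d. symmetric $(2-t)$-stable, then*

$$\varepsilon(\mu)\le Ct,\qquad\operatorname{dist}(\mu)\ge c\min\{1,t\log d\}.\tag{3}$$

By (1), if alignment is approximately *any* decreasing function of error, even one that depends on the target, then it is approximately $\cos(\pi\cdot\text{error})$. This holds with no dependence on dimension. By (2), a distribution at constant distance from Gaussian geometry has misleading gaps of at least $c/\log d$.

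### 5.2 Can a different update rule restore alignment?

Allow the update to be any vector $G(\theta_c,\theta_r)\in\mathbb R^d$, computed with full knowledge of both teachers and of $\mu$.

**Theorem 5.2.** *Let $d\ge3$. There is a rule $G$ such that, for all nonzero $u,v,w$,*

$$D(u,v)<D(u,w)\ \Longrightarrow\ \langle u,G(v,w)\rangle>0$$

*if and only if (E1) holds for some invertible $A$. In that case $G=\mathbb E[(y_c-y_r)\,x/\|Ax\|]$ works.*

Normalizing the inputs thus repairs a failure of (E2). No loss, weighting or preconditioner repairs a failure of (E1).

### 5.3 How reliable must the preference be?

Define the *win rate* of a pair as $\Pr[y_c=y^*\mid y_c\ne y_r]$, where $y^*$ is the true label. The chosen teacher is more accurate exactly when its win rate exceeds $1/2$. A higher threshold gives a guarantee for a much larger class of inputs.

**Proposition 5.3.** *If $\mu$ has an even log-concave density, then every pair with win rate above $1-1/e\approx0.632$ has $\langle\theta^*,\Delta\rangle>0$. The statement is false with $0.589$ in place of $1-1/e$.*

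## 6 Related Work

**Learning from weak supervision.** Geng et al. (2025) prove alignment for isotropic Gaussians, which is the easy direction of Theorem 4.1. Geng, Hansen and Li (2026) show that approximate ellipticity suffices for weak-to-strong gains from supervised finetuning on one teacher. With a smoothness assumption, they also derive an approximate arccosine formula for the error. These works assume the geometry, whereas we deduce it from a ranking property. Lee et al. (2026) and Sun et al. (2026) study delta learning empirically. Curci et al. (2026) identify failures caused by spurious stylistic features of the generators. The failures here arise from the input distribution alone.

**Characterizations of Euclidean geometry.** Eaton (1986) characterizes spherical distributions by the vanishing of conditional means in all orthogonal directions. Our hypothesis is only ordinal, and is needed only on a set of targets of positive measure. Busemann (1955) characterizes constant curvature by flatness of metric bisectors. Theorem 5.2 is essentially that phenomenon for the metric $D$, and our direct proof needs only the bisectors of antipodal pairs.

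**Convex geometry.** Proposition B.7 is a stable Jordan–von Neumann theorem (see also Passer, 2013). It follows the classical arguments of Kwapień (1972) and Figiel, Lindenstrauss and Milman (1977), and we claim no novelty for it. The spaces $\ell_p^d$ behind (3) are the standard examples in that theory. The positive part of Proposition 5.3 is an application of the centroid inequality of Grünbaum (1960).

## 7 Conclusion

An accuracy gap certifies a correctly aligned delta exactly on mean-elliptical data, and the size of the exceptions measures the distance from that class. For symmetric log-concave data, the win rate provides a certificate instead. Two questions remain. What is the exact critical win rate for that class? And can the logarithm in (2) be removed for light-tailed inputs?

## References

- M. Berger. *Geometry I.* Springer, 1987.
- H. Busemann. *The Geometry of Geodesics.* Academic Press, 1955.
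- G. Curci, S. Simonazzi, A. Molinari, A. Zugarini. Exploring the limits of the delta learning hypothesis. arXiv:2610.37058, 2026.
- M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.* 20, 1986.
- T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
- S. Geng, H. Ivison, C.-L. Li, M. Sap, J. Li, R. Krishna, P. W. Koh. The delta learning hypothesis. COLM, 2025.
- S. Geng, D. Hansen, J. Li. Weak-to-strong generalization is nearly inevitable (in linear models). arXiv:2605.05742, 2026.
- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics.* Cambridge, 1996.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Math.* 44, 1972.
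- C.-H. Lee et al. Decomposing the delta. arXiv:2604.08723, 2026.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
- B. Passer. An approximate version of the Jordan von Neumann theorem for finite dimensional real normed spaces. arXiv:1305.3546, 2013.
- R. Rafailov et al. Direct preference optimization. NeurIPS, 2023.
- Q. Sun et al. From "weak" signals to strong models. arXiv:2606.00357, 2026.

## A Limitations

We treat intercept-free linear classifiers and make no empirical claim about language models. The negative results choose the teachers adversarially, so they do not contradict guarantees for random teachers. The pool in Corollary 4.2 may contain teachers stronger than the student. Theorem 5.2, like the setup of Geng et al. (2025), permits rejected teachers that are worse than chance.

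## B Full Proofs

### B.1 Additional Preliminaries

We use four classical facts.

- **(F1)** A finite signed measure $\nu$ on the sphere vanishes if it is odd and $\int\operatorname{sgn}\langle v,\omega\rangle\,d\nu=0$ for all $v$. It also vanishes if it is even and $\int|\langle v,\omega\rangle|\,d\nu=0$ for all $v$ (Groemer, 1996, §3.4).
- **(F2)** For $d\ge3$, a bijection of $\mathbb{RP}^{d-1}$ that sends collinear triples to collinear triples is induced by an invertible linear map (Berger, 1987, §5.4).
- **(F3)** Every plane $P\subset\ell_p^d$, $1\le p<\infty$, has an inner product, unit vectors $\omega_i$ and weights $c_i\ge0$ such that $\|u\|_p^p=\sum c_i|\langle u,\omega_i\rangle_P|^p$ and $|u|_P^2=\sum c_i\langle u,\omega_i\rangle_P^2$ on $P$ (Lewis, 1978). Taking traces gives $\sum c_i=2$.
- **(F4)** Marginals of log-concave densities are log-concave. A real random variable $Z$ with a log-concave density satisfies $\Pr[Z\le\mathbb EZ]\ge1/e$ (Lovász and Vempala, 2007, §5).

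Replacing $x$ by $\tilde x$ preserves $D,h,\chi,\rho$. Replacing $x$ by $Ax$ and each weight vector $u$ by $A^{-\top}u$ preserves $D,h,\rho$. By dominated convergence, these functions are continuous on nonzero vectors, and $h$ is a norm with gradient $\chi$. Also $D(u,-v)=1-D(u,v)$ and $\rho(u,-v)=-\rho(u,v)$. Since $2\langle u,\Delta(v,w)\rangle=h(u)(\rho(u,v)-\rho(u,w))$,

$$\rho(u,v)=\rho(u,w)\ \Longrightarrow\ |D(u,v)-D(u,w)|\le\varepsilon(u).\tag{4}$$

**Lemma B.1.** *If $\pi D(u,v)$ is the Euclidean angle between $u$ and $v$ for one $u$ and all $v$, then the direction of $\tilde x$ is uniform.*

*Proof.* Let $\nu$ be the law of that direction minus the uniform law. By (F1), the odd measure $\operatorname{sgn}\langle u,\omega\rangle\,d\nu$ vanishes. Neither law charges $u^\perp$, so $\nu=0$. ∎

**Coordinates on a plane.** Fix a two-dimensional subspace $P$, and let $X$ be the orthogonal projection of $\tilde x$ onto it. The direction of $X$ is symmetric, has no atoms and charges every arc. Its distribution function, multiplied by $2\pi$, is therefore a homeomorphism $\Phi$ from the circle of directions to $\mathbb R/2\pi\mathbb Z$, with $\Phi(-X)=\Phi(X)+\pi$. The variable $T=\Phi(X)$ is uniform.

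For nonzero $u\in P$, the half-plane $\langle u,X\rangle>0$ corresponds to an arc of length $\pi$. Let $\tau(u)$ be its midpoint. Then $\tau$ is also a homeomorphism on directions, and

$$\operatorname{sgn}\langle u,X\rangle=\operatorname{sgn}\cos(T-\tau(u)).\tag{5}$$

Let $Y_u\in(-\pi/2,\pi/2]$ represent $T-\tau(u)$ modulo $\pi$. Write $\Pr_u$ and $\mathbb E_u$ for the law reweighted by $|\langle u,X\rangle|/h(u)$. Under $\Pr_u$, the distribution function of $Y_u$ is continuous and strictly increasing on this interval. Let $q_u$ be its inverse. Finally, define real-linear maps $z_n:P\to\mathbb C$ by

$$z_n(u)=\mathbb E[\langle u,X\rangle e^{inT}].$$

**Proposition B.2.** *Let $u,v\in P$ be nonzero.*

*(a) If $\tau(v)=\tau(u)\pm t$ with $0\le t\le\pi$, then $D(u,v)=t/\pi$ and $\rho(u,v)=1-2\Pr_u[\pm Y_u<t-\pi/2]$.*

*(b) For $0<r<1$, we have $|q_u(r)+q_u(1-r)|\le\pi\varepsilon(u)$. Consequently $|\mathbb E_u\sin nY_u|\le n\pi\varepsilon(u)/2$ for $n\ge1$.*

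*(c) For even $n$, $z_n=0$. For odd $n$, $z_n(u)=h(u)e^{in\tau(u)}\,\mathbb E_ue^{inY_u}$. The map $z_1$ is an isomorphism.*

*Proof.* (a) By (5), the disagreement event is almost surely $\{\pm Y_u<t-\pi/2\}$. It has probability $t/\pi$. By definition, $\rho(u,v)$ is the $\mathbb E_u$-expectation of the product of the two signs.

(b) Take one teacher at $t=\pi/2+q_u(r)$ on the plus side, and another at $t=\pi/2-q_u(1-r)$ on the minus side. Both have $\rho=1-2r$, so (4) gives the first claim. The second follows from

$$2\,\mathbb E_u\sin nY_u=\int_0^1\big[\sin nq_u(r)+\sin nq_u(1-r)\big]\,dr.$$

(c) The even case follows from the symmetry $X\mapsto-X$. For odd $n$, (5) gives $\langle u,X\rangle e^{in(T-\tau(u))}=|\langle u,X\rangle|e^{inY_u}$. Since $\mathbb E_u\cos Y_u>0$, the kernel of $z_1$ is trivial. ∎

By (a), sliding a teacher toward $u$ along a great circle strictly decreases its error and strictly increases $\rho$.

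### B.2 Full Proof of Theorem 4.1

**Proposition B.3.** *Suppose $\rho(u,v)\ge\rho(u,w)$ whenever $D(u,v)<D(u,w)<1/2$. Then $u$ is safe.*

*Proof.* If $0<D(u,v)\le D(u,w)\le1/2$, slide the teachers toward $u$ until their errors are multiplied by $1-2s$ and $1-s$, respectively. Letting $s\downarrow0$ gives $\rho(u,v)\ge\rho(u,w)$. This also holds if $D(u,v)=0$, because then $\rho(u,v)=1$.

Negating both teachers gives the same inequality when $1/2\le D(u,v)\le D(u,w)$. Comparing with a teacher of error exactly $1/2$ extends it to all $D(u,v)\le D(u,w)$.

Finally, if $D(u,v)<D(u,w)$, slide $w$ slightly toward $u$, to $w'$. Then $\rho(u,v)\ge\rho(u,w')>\rho(u,w)$. ∎

**Proposition B.4.** *If a plane $P$ contains infinitely many safe directions, then $h^2$ is a quadratic form on $P$, and all nonzero $u,v\in P$ satisfy*

$$h(u+v)^2=h(u)^2+h(v)^2+2h(u)h(v)\cos\pi D(u,v).\tag{6}$$

*Proof.* Fix an odd $n\ge3$. As $z_1$ is an isomorphism, $z_n=a_nz_1+b_n\overline{z_1}$ for some $a_n,b_n\in\mathbb C$.

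If $u$ is safe, Proposition B.2(b,c) shows that $z_1(u)=|z_1(u)|e^{i\tau(u)}$ and that $z_n(u)e^{-in\tau(u)}$ is real. Hence $\tau(u)$ is a zero of

$$\tau\longmapsto\operatorname{Im}\big(a_ne^{-i(n-1)\tau}+b_ne^{-i(n+1)\tau}\big).$$

A trigonometric polynomial with infinitely many zeros on the circle vanishes identically. The frequencies $\pm(n-1),\pm(n+1)$ are distinct, so $a_n=b_n=0$.

Now let $u\in P$ be any nonzero vector. The real integrable function $\mathbb E[\langle u,X\rangle\mid T]$ has no Fourier coefficients except at $\pm1$. Thus

$$\mathbb E[\langle u,X\rangle\mid T]=2|z_1(u)|\cos(T-\arg z_1(u)).$$

Comparing signs with (5) gives $\tau(u)=\arg z_1(u)$. Since $T$ determines the sign of $\langle u,X\rangle$, taking absolute values and expectations gives $h(u)=\frac4\pi|z_1(u)|$. So $h$ is a Euclidean norm on $P$, and by Proposition B.2(a) its angle is $\pi D$. ∎

*Proof of Theorem 4.1.* If $\mu$ is mean-elliptical, choose coordinates with $A=I$. Rotational symmetry makes $\chi(v)$ a fixed positive multiple of $v/\|v\|$ and makes $\pi D$ the Euclidean angle. Then $\rho=\cos\pi D$, and every target is safe.

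For general $\mu$, Proposition B.3 gives every unsafe target an admissible pair with strictly negative alignment. These strict inequalities survive small changes in the target. So the cone $S$ of safe targets is closed in $\mathbb R^d\setminus\{0\}$. It remains to show that $\mu$ is mean-elliptical if $S$ has positive Lebesgue measure.

Fix a nonzero $v\in\mathbb Q^d$. By Fubini's theorem, the points $u\in S$ for which $S\cap(u+\mathbb Rv)$ has length zero form a null set. Remove these sets for all such $v$, and call the remainder $S'$. For $u\in S'$ and rational $v$ not parallel to $u$, Proposition B.4 applies to $\operatorname{span}(u,v)$. Its conclusions pass to limits in $v$, so they hold on every plane containing $u$.

Since $S'$ has positive measure, it contains a basis $u_1,\dots,u_d$. In this basis, $h^2$ is a polynomial of degree at most two in each coordinate separately. By Lagrange interpolation it is a polynomial, and by homogeneity it is a quadratic form. Change coordinates so that $h=\|\cdot\|_2$.

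Now (6) shows that $\pi D(u_1,v)$ is the Euclidean angle for all $v$, and Lemma B.1 gives (E1). The even measure $\nu(B)=\mathbb E[\|\tilde x\|\mathbb 1\{\omega\in B\}]$ satisfies $\int|\langle v,\omega\rangle|\,d\nu=h(v)=\|v\|_2$. By (F1) it is a multiple of the uniform measure, which is (E2). ∎

### B.3 Full Proof of Corollary 4.2

Write $u=\theta^*$. We claim that the deltas of admissible pairs generate $\mathbb R^d$ as a convex cone. Otherwise some $n\ne0$ has $\langle n,\Delta\rangle\ge0$ for all of them. There are three cases.

- If $n$ is not parallel to $u$, the pair $(u,u+sn)$ is admissible for small $s>0$. Where these teachers disagree, $y_c-y_r=-\operatorname{sgn}\langle n,x\rangle$. So $\langle n,\Delta\rangle<0$.
- If $n$ is a negative multiple of $u$, every admissible pair $(u,w)$ has $\langle n,\Delta\rangle<0$.
- If $n$ is a positive multiple of $u$, the pair from Theorem 4.1 has $\langle n,\Delta\rangle<0$.

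This proves the claim. Choose finitely many admissible pairs whose deltas $\Delta_i$ generate $\pm e_1,\dots,\pm e_d$, and take them as the pool.

For part 1, choose $\lambda$ so that $\sum\lambda_i\Delta_i$ is a positive multiple of $z$. The SGD increments are i.i.d. and integrable, so the strong law of large numbers applies.

For part 2, put $\zeta=\beta(\theta-\theta_0)$. The negative $\zeta$-gradient of the expected loss of pair $i$ is

$$\Delta_i(\zeta)=\mathbb E\big[(y_c-y_r)\,x\,\sigma(-(y_c-y_r)\langle\zeta,x\rangle)\big].$$

It is continuous, with $\Delta_i(0)=\Delta_i/2$. The inequality $\min_{\|n\|=1}\max_i\langle n,\Delta_i(\zeta)\rangle>0$ holds at $\zeta=0$, hence at $\zeta=sz$ for small $s>0$. So $\sum\lambda_i\Delta_i(sz)=0$ for some probability vector $\lambda$. The pooled loss is strictly convex, since each pair disagrees with positive probability and hyperplanes through the origin are null. Its unique minimizer is therefore $\zeta=sz$.

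At a safe target, every pool of admissible pairs has $\langle u,\sum\lambda_i\Delta_i\rangle>0$. This excludes part 1 for $z=-u/\|u\|$. It also makes the convex DPO loss increase along $\theta_0-su$, which excludes part 2. ∎

### B.4 Full Proof of Theorem 5.1

Call a plane $P$ **$\gamma$-round** if it has a Euclidean norm $|\cdot|_P$, with angle $\angle_P$ and polar coordinates $(r,\phi)$, such that on $P$

$$|\pi D-\angle_P|\le\gamma,\qquad h=re^{g(\phi)}\ \text{ with }\ |g'|\le\gamma.$$

We rescale the norm so that $g$ has a zero. For $\gamma\le1$, the function $h-|\cdot|_P=r(e^g-1)$ is then $C\gamma$-Lipschitz for $|\cdot|_P$. In particular, $h=(1\pm C\gamma)|\cdot|_P$.

**Proposition B.5.** *If $\varepsilon=\varepsilon(\mu)\le c$, every plane is $C\varepsilon$-round.*

*Proof.* **Step 1: the margin weight cannot concentrate near the boundary.** We show that $\varepsilon\le1/16$ implies $\Pr_u[|Y_u|\le3\pi/8]\ge1/3$ for every $u$.

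Suppose not. Then one of the tails beyond $\pm3\pi/8$ has probability above $1/3$. By Proposition B.2(b) with $r=1/3$, both events $B_\pm=\{\pm Y_u>5\pi/16\}$ have $\Pr_u$-probability above $1/3$. The remaining events

$$M_-=\{-5\pi/16\le Y_u\le-\pi/4\},\qquad M_+=\{-\pi/4<Y_u\le5\pi/16\}$$

each have probability below $1/3$.

Choose $v$ with $\tau(v)=\tau(u)+\pi/4$. The ratio $\langle v,X\rangle/\langle u,X\rangle$ is a monotone function of $Y_u$ and vanishes at $Y_u=-\pi/4$. The density $d\Pr_v/d\Pr_u$ is proportional to its absolute value. So this density is larger throughout $B_+$ than on $M_+$, and larger throughout $B_-$ than on $M_-$. Hence $\Pr_v[B_+\cup B_-]>1/2$.

On $B_+$ we have $Y_v=Y_u-\pi/4$, and on $B_-$ we have $Y_v=Y_u+3\pi/4$. In both cases $Y_v>\pi/16$, so $q_v(1/2)>\pi/16$. But Proposition B.2(b) gives $|q_v(1/2)|\le\pi/32$, a contradiction.

**Step 2: angles.** Step 1 gives $\mathbb E_u\cos Y_u\ge\frac13\cos\frac{3\pi}8>\frac18$. By Proposition B.2(b,c),

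$$|\arg z_1(u)-\tau(u)|\le\frac{|\mathbb E_u\sin Y_u|}{\mathbb E_u\cos Y_u}\le4\pi\varepsilon.$$

Taking $|u|_P=|z_1(u)|$, we obtain $|\pi D-\angle_P|\le8\pi\varepsilon$.

**Step 3: the norm.** Let $u\in P$ be tangent to the level curve of $h$ at $v$. Then $\langle u,\chi(v)\rangle=0$, so $\rho(u,v)=\rho(u,-v)=0$. By (4), $|D(u,v)-1/2|\le\varepsilon/2$. Step 2 now gives $|\angle_P(u,v)-\pi/2|\le9\pi\varepsilon$. At the direction of $v$, we therefore have $|g'|=|\cot\angle_P(u,v)|\le C\varepsilon$. ∎

**Proposition B.6.** *On a $\gamma$-round plane with $\gamma\le1$, we have $|\pi R-\angle_P|\le C\gamma$.*

*Proof.* Take $|u|_P=|v|_P=1$, and put $a=\pi R(u,v)$ and $b=\angle_P(u,v)$. Negating $v$ if necessary, assume $b\le\pi/2$. The case $b=0$ is trivial.

Let $k=h-|\cdot|_P$, which has Lipschitz constant $L\le C\gamma$. By homogeneity $dk_v(v)=k(v)$, so

$$h(u)(1-\cos a)=h(u)-dh_v(u)=1-\cos b+\big[k(u)-k(v)-dk_v(u-v)\big].$$

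The bracket has absolute value at most $2L|u-v|_P=4L\sin(b/2)$. Therefore

$$\big|h(u)\sin^2(a/2)-\sin^2(b/2)\big|\le2L\sin(b/2).$$

Factoring the difference of squares and using $|h(u)-1|\le L$ gives $|\sin(a/2)-\sin(b/2)|\le3L$. The left side equals $2\cos\frac{a+b}4\,|\sin\frac{a-b}4|$. This is at least $c|a-b|$, because $a+b\le3\pi/2$. ∎

**Proposition B.7.** *Let $N$ be the square of a norm on $\mathbb R^d$, and suppose that for all nonzero $u,v$,*

$$K^{-1}\le\frac{N(u+v)+N(u-v)}{2N(u)+2N(v)}\le K.$$

*Then some quadratic form $Q$ satisfies $N\le Q\le K^{2m}N$, where $m=\lceil\log_2(d^2+1)\rceil$.*

*Proof.* Let $\xi_i$ be independent standard Gaussians. Splitting a sum into two independent symmetric halves and inducting shows that, for at most $2^m$ vectors,

$$K^{-m}\sum N(u_i)\le\mathbb E\,N\Big(\sum\xi_iu_i\Big)\le K^m\sum N(u_i).$$

Suppose two finite families satisfy $\sum u_iu_i^\top=\sum v_jv_j^\top$. Apply Carathéodory's theorem for cones to the points $(uu^\top,N(u))$. It reduces each family to at most $2^m$ rescaled members, preserving both its matrix sum and its sum of $N$. The two Gaussian sums have the same law, so

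$$\sum N(u_i)\le K^{2m}\sum N(v_j).\tag{7}$$

For a finite set $F\subset\{N=1\}$, consider the constraints $1\le Q(u)\le K^{2m}$ for $u\in F$, which are linear in $Q$. If they were infeasible, Farkas' lemma would give $a_u,b_u\ge0$ with $\sum a_uuu^\top=\sum b_uuu^\top$ and $\sum a_u>K^{2m}\sum b_u$. This contradicts (7). The feasible set is compact once the matrices $uu^\top$ span the symmetric matrices, so one $Q$ satisfies the constraints for all $F$. ∎

*Proof of (1) and (2).* A misleading pair has $R(u,v)\ge R(u,w)$. Its gap is thus at most $2\sup|R-D|\le4\operatorname{dist}(\mu)$, which gives both lower bounds.

The upper bound in (1) is trivial if $\varepsilon>c$. Otherwise it follows from Propositions B.5 and B.6.

For (2), we may likewise assume $\varepsilon\log d\le c$. Every plane is $C\varepsilon$-round, so Proposition B.7 applies to $N=h^2$ with $K=1+C\varepsilon$. Write $Q(u)=u^\top\Sigma u$. On each plane, $\sqrt Q=(1\pm C\varepsilon\log d)|\cdot|_P$. Two Euclidean norms this close have angles within $C\varepsilon\log d$ of each other. Since $\pi D$ and $\pi R$ are within $C\varepsilon$ of $\angle_P$, the bound follows. ∎

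*Proof of (3).* Let $p=2-t$, and normalize so that $\varphi(u):=\mathbb Ee^{i\langle u,x\rangle}=e^{-\|u\|_p^p}$. This distribution is regular, and $h$ is a multiple of $\|\cdot\|_p$.

**Every plane is $Ct$-round.** Use the inner product from (F3), and put $\psi(a)=|a|^p-a^2$. For $0<a\le1$ and $t\le1/2$,

$$\psi'(a)=2(a^{1-t}-a)-ta^{1-t},\qquad0\le a^{1-t}-a\le ta^{1-t}\log(1/a)\le t.$$

Hence $|\psi|,|\psi'|\le2t$ on $[-1,1]$. On the unit circle of $P$ we have $\|u\|_p^p=1+\sum c_i\psi(\langle u,\omega_i\rangle_P)$. It follows that $|g'|\le Ct$.

To control $D$, take independent $|\cdot|_P$-unit vectors $u,v$. Apply the boundedly convergent formula $\operatorname{sgn}y=\frac2\pi\int_0^\infty\sin(sy)\,ds/s$ to both signs. This gives

$$1-2D(u,v)=\frac2{\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{\varphi(su-s'v)-\varphi(su+s'v)}{ss'}\,ds\,ds'=\frac2{\pi^2}\int_0^\infty\log\frac{h(u+rv)}{h(u-rv)}\,\frac{dr}r.$$

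The last step substitutes $s'=rs$ and uses Frullani's integral. The double integral converges absolutely, because its integrand has constant sign for each $r$ and the logarithm is $O_{u,v}(\min\{r,1/r\})$.

The same calculation for a Gaussian gives this formula with $|\cdot|_P$ in place of $h$ and $\angle_P/\pi$ in place of $D$. Subtract the two formulas, viewing $g$ as an even function of direction. Since $|g(u+rv)-g(u-rv)|\le Ct\min\{r,1/r\}$, we obtain $|\pi D-\angle_P|\le Ct$.

So every plane is $Ct$-round. Proposition B.6 and the lower bound in (1) give $\varepsilon(\mu)\le Ct$.

**No single Gaussian fits.** Given $\Sigma$, rescale and relabel so that $\Sigma_{11}=1$ is its largest diagonal entry. Set $u=e_1$ and $v=(d-1)^{-1/p}\sum_{i\ge2}\pm e_i$. By averaging, we can choose the signs so that

$$v^\top\Sigma v\le q:=(d-1)^{-t/p}.$$

The variables $\langle u,x\rangle$ and $\langle v,x\rangle$ are i.i.d., so $D(u+v,u-v)=1/2$. However,

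$$\cos\angle_\Sigma(u+v,u-v)\ge\frac{1-v^\top\Sigma v}{1+v^\top\Sigma v}\ge\frac{1-q}{1+q}\ge\tanh\Big(\frac t4\log(d-1)\Big).$$

Thus $\pi\operatorname{dist}(\mu)$ is at least the right-hand side, which proves (3). ∎

### B.5 Full Proof of Theorem 5.2

If (E1) holds, the law of $x/\|Ax\|$ is mean-elliptical and has the same $D$. By Theorem 4.1, its delta is a valid rule. For the converse, suppose a valid rule $G$ exists.

**Step 1: chance-level agreement is an orthogonality relation.** Put $n(v)=G(v,-v)$. If $D(u,v)<1/2$, then $\langle u,n(v)\rangle>0$. Negating $u$ gives the opposite sign when $D(u,v)>1/2$. By Proposition B.2(a), a point with $D(u,v)=1/2$ is a limit of points of both kinds. Using also the symmetry of $D$,

$$\langle u,n(v)\rangle=0\iff D(u,v)=\tfrac12\iff\langle v,n(u)\rangle=0.\tag{8}$$

So $[v]\mapsto[n(v)]$ is a well-defined map of $\mathbb{RP}^{d-1}$, and it is continuous because $D$ is.

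The map is injective. Indeed, for independent $v,w$, the vector $u$ in their span with $\tau(u)=\tau(v)+\pi/2$ has $D(u,v)=1/2\ne D(u,w)$. By invariance of domain and compactness, the map is a bijection.

It also preserves collinearity. Let $w\in\operatorname{span}(v,v')$. By (8), any nonzero $u$ orthogonal to $n(v)$ and $n(v')$ has $n(u)\perp w$, and hence $u\perp n(w)$. Thus $n(w)\in\operatorname{span}(n(v),n(v'))$.

By (F2), $n(v)$ is parallel to $Mv$ for some invertible $M$. By (8), $M^\top v$ is parallel to $Mv$, and $v^\top Mv\ne0$. Pairing with $v$ shows that $M^\top v=Mv$. So $M$ is symmetric and definite. After a change of coordinates, $D(u,v)=1/2$ exactly when $u\perp v$.

**Step 2: the direction is uniform.** In every plane, a quarter turn now shifts $\tau$, and hence $\Phi$, by $\pi/2$. The projected input direction is therefore invariant under quarter turns. For orthonormal $u,v$, this gives

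$$\mathbb E\,\frac{\langle u,x\rangle^2}{\langle u,x\rangle^2+\langle v,x\rangle^2}=\frac12.$$

Fix a three-dimensional subspace $W$, and let $\omega$ be the direction of the projection of $\tilde x$ onto $W$. For unit $u\in W$, average the last identity over unit $v\in W\cap u^\perp$, using

$$\frac1{2\pi}\int_0^{2\pi}\frac{s^2\,d\phi}{s^2+(1-s^2)\cos^2\phi}=|s|.$$

We obtain $\mathbb E|\langle u,\omega\rangle|=1/2$, which is the value for the uniform law on $S^2$. By (F1), $\omega$ is uniform. So $\pi D$ is the Euclidean angle on every such $W$, and Lemma B.1 gives (E1). ∎

### B.6 Full Proof of Proposition 5.3

The wedge $W=\{\langle\theta_c,x\rangle>0>\langle\theta_r,x\rangle\}$ is convex. By (F4), $Z=\langle\theta^*,x\rangle$ is log-concave conditionally on $W$. By symmetry, the win rate is $\Pr[Z>0\mid W]$, and

$$\langle\theta^*,\Delta\rangle=2\Pr[W]\,\mathbb E[Z\mid W].$$

If this is nonpositive, (F4) gives $\Pr[Z\le0\mid W]\ge1/e$. The win rate is then at most $1-1/e$.

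For the counterexample, take independent coordinates, with $x_1$ of density $e^{-|x_1|}/2$ and $x_2,x_3$ uniform on $[-1,1]$. Let the target's score be $Z=x_1+2x_2$. Put $V=bx_2-x_1$, and give the chosen and rejected teachers the scores $x_3+sV$ and $x_3-sV$.

Given $x_1,x_2$, the teachers disagree with probability $\min\{1,s|V|\}$, and then $y_c-y_r=\operatorname{sgn}V$. As $s\downarrow0$, dominated convergence gives

$$\frac{\langle\theta^*,\Delta\rangle}s\to\mathbb E[VZ]=\frac{2b}3-2,\qquad\text{win rate}\to\frac12+\frac{\mathbb E[V\operatorname{sgn}Z]}{2\,\mathbb E|V|}.$$

Direct integration gives $\mathbb E[x_1\operatorname{sgn}Z]=1-2e^{-2}$ and $\mathbb E[x_2\operatorname{sgn}Z]=(1+3e^{-2})/4$. At $b=3$ it gives $\mathbb E|V|=(11-2e^{-3})/6$, so the limiting win rate is

$$\frac12+\frac{3(17e^{-2}-1)}{4(11-2e^{-3})}>0.5894.$$

Taking $b$ slightly below $3$ and then $s$ small gives negative alignment with a win rate above $0.589$. ∎
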